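# Just-in-Time Updates for Cyclic and Random Finito

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finito and its cyclic version DIAG store past iterates, and both are thought to be incompatible with just-in-time updates on sparse data. We show that the order of the indices decides the matter. On data with $N$ nonzeros, $K$ epochs of DIAG can be run exactly in $O(NK\log^2 K)$ operations. A small modification keeps the rate of DIAG and needs only constant work per epoch and constant memory for each nonzero. Under IID sampling or random reshuffling, in contrast, any just-in-time scheme for a coordinate that occurs in $s$ of the $n$ components needs $\Omega(\min\{s^2,n\})$ operations per epoch with high probability. This bound is unconditional and allows an inverse-polynomial error. At density $n^{-1/2}$, it already matches the cost of ignoring sparsity.

**Keywords:** Just-in-time update · Finito · DIAG · Cyclic updates · Random reshuffling · Lower bounds

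## 1 Introduction

We study the problem

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=h_i(x)+\frac\mu2\|x\|^2. \tag{P}
$$

Each $h_i$ is convex and depends only on the coordinates in a nonempty set $S_i$. Each $\nabla f_i$ is $L$-Lipschitz, with $L>\mu>0$. We write $x^\star$ for the solution, $\kappa=L/\mu$, and $N=\sum_i|S_i|$. For a linear model, $N$ is the number of nonzeros in the data, and it is often far smaller than $nd$.

A method that visits $f_i$ only needs to read the coordinates in $S_i$. A *just-in-time update* leaves the other coordinates alone and brings each one up to date when it is next read. This lets SAG and SAGA run an epoch in $O(N)$ operations rather than $O(nd)$.

Park and Ryu [11] rely on this when they compare cyclic SAGA (C-SAGA) with DIAG, the cyclic version of Finito. DIAG has the better rate. They argue, however, that just-in-time updates fail for Finito and therefore also for DIAG. On the RCV1 dataset they report over ten hours for these two methods and under five seconds for the others.

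Is there really an obstruction, and does it pass from the random method to the cyclic one? We prove that there is one for Finito and that there is none for DIAG.

**Main method.** For a stepsize $\gamma>0$, write

$$
q=1-\gamma\mu,\qquad b=q/n,\qquad T_i(x)=x-\gamma\nabla f_i(x)=qx-\gamma\nabla h_i(x).
$$

Given indices $i_0,i_1,\dots$ and a starting point $\bar x$, Finito fills a table with $\phi_i^0=\bar x$ and iterates

$$
x^k=\frac1n\sum_{i=1}^nT_i(\phi_i^k),\qquad \phi_{i_k}^{k+1}=x^k, \tag{1}
$$

leaving the other entries unchanged. DIAG is the choice $i_k=[k]:=\operatorname{mod}(k,n)+1$. After relabeling, this covers any fixed permutation.

For the cyclic order we enlarge $S_n$ to $\{1,\dots,d\}$. This adds at most $d$ to $N$ and makes the whole iterate available once per epoch. We say that $k\in\mathbb Z$ *touches* coordinate $j$ if $j\in S_{[k]}$. Define $m=m(j,k)\in\{0,\dots,n-1\}$ so that $k-m-1$ is the last touch of $j$ strictly before $k$.

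Set $x^k=\bar x$ for $k<0$, and let $\Delta x^k=x^k-x^{k-n}$ be the difference over one epoch. Our just-in-time update for DIAG is

$$
x_j^k=\sum_{r=0}^{m}\binom mr b^r\,\Delta^r x_j^{k-m}. \tag{2}
$$

The right side only uses values of $x_j$ that immediately follow a touch, so the skipped iterations are never carried out.

**Prior work.** Just-in-time updates are described for SAG in [12, Section 4.1], for SAGA in [1], and for S2GD in [7]. They use the fact that an untouched coordinate follows a fixed scalar recursion. Sparse SAGA [8] instead alters the method so that its steps become sparse.

Finito is due to Defazio, Caetano, and Domke [2], who advise against it for sparse gradients because the table is dense. It is also known as MISO [9]. For the single stepsize $\gamma=1/\mu$, analyzed in [9], we have $q=0$ and the vectors $T_i(\phi_i)$ are already sparse. Our subject is $q\neq0$.

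Mokhtari, Gürbüzbalaban, and Ribeiro [10] proved that DIAG has a better worst-case rate than gradient descent. Their implementation takes $O(d)$ operations per iteration and $O(nd)$ memory, and they suggest grouping components to trade memory for work. The later variant of Huang et al. [6] has the same costs. The incremental aggregated gradient method also needs only $O(\kappa)$ epochs per digit [13]. Thus our contribution concerns the cost of an epoch, not the order of the rate in $\kappa$. We know of no earlier sparse implementation of DIAG and no lower bound for Finito.

Three of our tools are borrowed: online convolution [3, 5], weighting the table by the cyclic order [6], and counting programs through sign patterns of polynomials [4, 14].

## 2 Complexity analysis

Theorems 1 and 2 treat the cyclic order, and Theorem 3 treats random orders. We count real arithmetic operations. We leave out the evaluations of $\nabla h_i$, of which there are $n$ at the start and one per iteration.

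**Theorem 1.**

(a) *For every $\gamma>0$ and $K\ge2$, the DIAG values $x_j^k$ with $j\in S_{[k]}$ and $0\le k<Kn$ can be computed exactly in $O(NK\log^2K)$ operations.*

(b) *Let $\gamma\le2/(L+\mu)$ and $0<\varepsilon<1$, and let the integer $p\ge1$ satisfy $\sqrt n\,2^p/p!\le\varepsilon\gamma\mu$. Cutting the sum (2) at $r=p$ gives a method that uses $O(p|S_{[k]}|)$ operations at iteration $k$, with $O(pN)$ memory and setup cost. Its iterates $\hat x^k$ converge linearly to $x^\star$ and satisfy*

$$
\|\hat x^k-x^k\|\le\varepsilon\|\bar x-x^\star\|\qquad\text{for all }k.
$$

For $\gamma=2/(L+\mu)$, it suffices to take $p=O(\log R/\log\log R)$ as $R=n\kappa/\varepsilon\to\infty$.

If we only want the rate of DIAG, the overhead disappears. Let $\gamma\le 2/(L+\mu)$, so that $0<q<1$. Define $\theta\in(0,1)$ and $w_1,\dots,w_n$ by

$$
b\sum_{l=1}^n\theta^{-l}=1,\qquad w_l=b\,\theta^{2(l-1)}\sum_{r=l}^n\theta^{-r}.
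$$

*Sparse DIAG* adds one averaging step at the start of iteration $k$. For each $j\in S_{[k]}$, with $m=m(j,k)$, it replaces the $m$ numbers $\phi_{[k-1],j},\dots,\phi_{[k-m],j}$ by their mean with weights $w_1,\dots,w_m$. It then performs (1).

**Theorem 2.** *Sparse DIAG can be run with $O(|S_{[k]}|)$ operations at iteration $k$, with $O(N)$ memory and setup cost. Let $V^k=\sum_{l=1}^nw_l\|\phi^k_{[k-l]}-x^\star\|^2$, evaluated before the averaging step. Then*

$$
V^{k+1}\le\theta^2V^k .
$$

For $\gamma=2/(L+\mu)$, the number $\theta$ is the rate proved for DIAG in [10]. DIAG attains it when all $h_i$ vanish. Since $w_l\le w_1=1$, we have $\|x^k-x^\star\|^2\le V^{k+1}$ and $V^0\le n\|\bar x-x^\star\|^2$. Smoothness then gives a rate for function values.

**Corollary 1.** *After $O(NK)$ operations, Sparse DIAG returns a point with*

$$
f(x^{Kn-1})-f(x^\star)\le\frac{nL}2\,\theta^{2Kn}\|\bar x-x^\star\|^2 .
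$$

For random orders we need to say what a just-in-time update is. Fix a coordinate $j$, and let $I=\{i:j\in S_i\}$ and $s=|I|$. With $z_i^k=T_i(\phi_i^k)_j$ and $v^k=-\gamma\,\partial_jh_{i_k}(x^k)$, coordinate $j$ of (1) is the linear system

$$
x_j^k=\frac1n\sum_{i=1}^nz_i^k,\qquad z_{i_k}^{k+1}=qx_j^k+v^k. \tag{3}
$$

Outside $\mathcal T=\{0\le k<Kn:i_k\in I\}$, the input $v^k$ vanishes and the output $x_j^k$ is not needed. The initial table contributes a term that does not depend on the inputs, so we take $z^0=0$. Then $x_j^k=\sum_lH_{kl}v^l$, where $H_{kl}$ is the response at time $k$ to a unit input at time $l$.

A *just-in-time scheme* is a program that starts from the constant $0$ and the inputs $(v^l)_{l\in\mathcal T}$. Each *step* forms a real linear combination of two available quantities. For each $k\in\mathcal T$, one quantity is designated as the output for $x_j^k$. The scheme is *$\varepsilon$-accurate* if the matrix it computes is within $\varepsilon$ of $(H_{kl})_{k,l\in\mathcal T}$ in every entry.

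The program and its coefficients may depend arbitrarily on the entire index sequence, at no cost. In the corresponding model for SAGA, the usual updates are exact schemes with $O(|\mathcal T|)$ steps. For DIAG, the proof of Theorem 1(a) gives an exact scheme with $O(Ks\log^2K)$ steps.

**Theorem 3.** *There are absolute constants $c,C>0$ for which the following holds. Let $2\le K\le n$, $1/n\le q\le1$, and $\varepsilon=q^2/(5n^3)$. Fix $I$. Draw the indices either independently and uniformly, or as an independent uniform permutation in each epoch. Then, with probability at least $1-C/\min\{s,\sqrt n\}$, every $\varepsilon$-accurate scheme has at least*

$$
cK\min\{s^2,n\}
$$

*steps.*

The theorem includes the stepsize $\gamma=1/(2\mu)$ recommended in [2], for which $q=1/2$. Suppose that every coordinate occurs in about $\sqrt n$ components. Then schemes for Finito need $\Omega(Knd)$ steps in total, which is the dense cost. DIAG needs $O(K\sqrt n\,d\log^2K)$ on the same data.

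The bound is sharp for $s\ge\sqrt n$, by running (3) directly. It is also sharp for bounded $K$, by multiplying by $(H_{kl})_{k,l\in\mathcal T}$. Under reshuffling with $q\le1/2$, it is sharp within a factor $\log n$ for all $s$ and $K$. Indeed, an epoch without input at least halves $\max_i|z_i|$, so it suffices to keep $O(s\log n)$ entries in each row.

Exact programs gain nothing from products, quotients, or sign tests. Near a generic input such a program follows a single branch, and differentiating there turns each arithmetic operation into one step.

The two orders differ for the following reason. The touches of $j$ cut an epoch into about $s$ stretches. In the cyclic order, the entries written during one stretch are overwritten during one stretch. In a random order they are scattered over all stretches, and $H$ records the resulting $s\times s$ pattern.

### 2.1 Main proof: cyclic order

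We use two standard facts. First, $x^\star=\frac1n\sum_iT_i(x^\star)$, and each $T_i$ is $q$-Lipschitz when $\gamma\le2/(L+\mu)$.

Second, given $c_0,\dots,c_{K-1}$, the sums $\sum_{r\le e}c_ry_{e-r}$ for $e<K$ can be produced in $O(K\log^2K)$ operations, each before $y_{e+1}$ is read [3, 5]. One solves the first half recursively, adds its effect on the second half by FFT, and solves the second half recursively. All operations on $y$ are linear.

**Lemma 1.** *The iterates of DIAG satisfy (2).*

*Proof.* For $k\ge0$ we have $x^k=\frac1n\sum_{l=1}^nT_{[k-l]}(x^{k-l})$. Hence, for every $k\in\mathbb Z$,

$$
x^{k+1}=(1+b\Delta)x^k+u^k, \tag{4}
$$

where

$$
u^k=\begin{cases}0,&k<-1,\\ -\gamma\nabla f(\bar x),&k=-1,\\ -\frac\gamma n\big(\nabla h_{[k]}(x^k)-\nabla h_{[k]}(x^{k-n})\big),&k\ge0.\end{cases}
$$

Iteration $-1$ touches every coordinate, so $u_j^k=0$ unless $k$ touches $j$.

Touches are $n$-periodic, and $\Delta$ acts within each residue class modulo $n$. So if $t$ does not touch $j$, the sequence $(x_j^{t+1+en})_{e\in\mathbb Z}$ is obtained by applying $1+b\Delta$ to $(x_j^{t+en})_{e\in\mathbb Z}$. Using this for $t=k-m,\dots,k-1$ gives $x_j^k=(1+b\Delta)^mx_j^{k-m}$. ∎

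*Proof of Theorem 1(a).* Fix a pair $(i,j)$ with $j\in S_i$. Let $m=m(j,i-1)$ and $y_e=x_j^{i-1-m+en}-\bar x_j$. Then $y_e=0$ for $e<0$, and Lemma 1 gives

$$
x_j^{i-1+en}-\bar x_j=\sum_{r=0}^ec_{m,r}\,y_{e-r},\qquad\text{where}\quad\sum_rc_{m,r}\zeta^r=(1+b-b\zeta)^m .
$$

The coefficients with $m<n$ and $r<K$ take $O(nK)$ operations by recursion on $m$. We run one online convolution for each of the $N$ pairs.

At iteration $k$, the convolutions supply $x_j^k$ for $j\in S_{[k]}$. These values determine $\nabla h_{[k]}(x^k)$. Together with the values stored at iteration $k-n$, equation (4) gives $x_j^{k+1}$ for the same $j$. This is the input needed at the next touch of $j$. The first inputs are the coordinates of $x^0$, which cost $O(N)$. ∎

The truncated method has $\hat x^k=\bar x$ for $k<0$. It uses (4), with gradients evaluated at $\hat x$, to obtain $\hat x_j^k$ when $m(j,k)=0$. Otherwise it uses

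$$
\hat x_j^k=\sum_{r=0}^p\binom mrb^r\Delta^r\hat x_j^{k-m}. \tag{5}
$$

Equation (5) also holds, trivially, when $m=0$ or $k<0$. It defines all coordinates, although we evaluate it only at touches.

**Lemma 2.** *Let $0<q<1$ and $\eta=\sqrt n\,2^p/p!$. For $k\ge0$,*

$$
\hat x^k=\frac1n\sum_{l=1}^n\big(T_{[k-l]}(\hat x^{k-l})-\delta^{k-l}\big),
$$

*where $\|\delta^k\|\le\eta\max_{k-(p+1)n<t\le k}\|\hat x^t-x^\star\|$ for all $k$.*

*Proof.* Put $\delta_j^k=0$ if $k$ touches $j$. Otherwise put

$$
\delta_j^k=q\binom mpb^p\Delta^p\hat x_j^{k-m},\qquad m=m(j,k).
$$

In the latter case $m(j,k+1)=m+1$, so (5) and Pascal's rule give

$$
\hat x_j^{k+1}-(1+b\Delta)\hat x_j^k=-\binom mpb^{p+1}\Delta^{p+1}\hat x_j^{k-m}=-\frac1n\Delta\delta_j^k .
$$

Thus $\hat x$ satisfies (4) with the extra term $-\frac1n\Delta\delta^k$. The two sides of the claimed identity therefore have the same increments. They agree at $k=0$, because $\delta^k=0$ for $k<0$.

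Since $q\binom mpb^p\le1/p!$ and $0\le m<n$,

$$
\|\delta^k\|^2\le\frac1{(p!)^2}\sum_{a=k-n+1}^k\|\Delta^p\hat x^a\|^2 .
$$

Finally, $\Delta^p$ annihilates constants, so $\|\Delta^p\hat x^a\|\le2^p\max_{0\le r\le p}\|\hat x^{a-rn}-x^\star\|$. ∎

*Proof of Theorem 1(b).* For each pair $(i,j)$ we store the $p+1$ differences in (5) and the two old values needed in (4). The rule $\Delta^{r+1}\hat x_j^a=\Delta^r\hat x_j^a-\Delta^r\hat x_j^{a-n}$ refreshes the differences in $O(p)$ operations. Tabulating $\binom mrb^r$ costs $O(pn)$.

By Lemma 2,

$$
\|\hat x^k-x^\star\|\le(q+\eta)\max_{k-(p+2)n<t<k}\|\hat x^t-x^\star\|.
$$

We assumed $\eta\le\varepsilon(1-q)$, so $q+\eta<1$. Hence $\|\hat x^k-x^\star\|$ tends to zero linearly and never exceeds $\|\bar x-x^\star\|$. Using Lemma 2 again,

$$
\|\hat x^k-x^k\|\le q\max_{1\le l\le n}\|\hat x^{k-l}-x^{k-l}\|+\eta\|\bar x-x^\star\|.
$$

The stated bound follows by induction. ∎

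*Proof of Theorem 2.* By Jensen's inequality, the averaging step does not increase $V^k$. Let $e_l$ be the distance from $\phi_{[k-l]}$ to $x^\star$ after this step. By Cauchy–Schwarz,

$$
\|x^k-x^\star\|^2\le\Big(b\sum_le_l\Big)^2\le\Big(b\sum_l\theta^{-l}\Big)\Big(b\sum_l\theta^le_l^2\Big)=b\sum_l\theta^le_l^2 .
$$

With $w_{n+1}=0$, the weights satisfy $w_1=1$ and $b\theta^l+w_{l+1}=\theta^2w_l$. Therefore

$$
V^{k+1}=\|x^k-x^\star\|^2+\sum_lw_{l+1}e_l^2\le\theta^2\sum_lw_le_l^2\le\theta^2V^k .
$$

It remains to implement the method. Averaging changes only entries $\phi_{i',j}$ with $j\notin S_{i'}$, so it changes no stored gradient $\nabla h_{i'}(\phi_{i'})$.

Let $i=[k]$, $j\in S_i$, and $m=m(j,k)$. Let $y_j$ be coordinate $j$ of $\frac1n\sum_{i'}T_{i'}(\phi_{i'})$ just after the previous touch of $j$. At that moment the entries $\phi_{[k-1],j},\dots,\phi_{[k-m],j}$ share a value $c_{ij}$, left from the previous epoch or from initialization.

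Each of the next $m$ iterations overwrites one copy of $c_{ij}$, so

$$
x_j^{k-m+r}=c_{ij}+(1+b)^r(y_j-c_{ij}),\qquad0\le r<m.
$$

The weighted mean of these values is $c_{ij}+\lambda_m(y_j-c_{ij})$, where

$$
\lambda_m=\frac{\sum_{l=1}^mw_l(1+b)^{m-l}}{\sum_{l=1}^mw_l},\qquad\lambda_0=0.
$$

Given $\theta$, all $\lambda_m$ are computed in $O(n)$ operations. Iteration $k$ thus consists of two loops over $j\in S_i$:

1. Set $t=\lambda_m(y_j-c_{ij})$, then $c_{ij}\leftarrow c_{ij}+t$ and $x_j=y_j+bmt$.
2. Set $z=qx_j-\gamma\,\partial_jh_i(x)$, then $y_j\leftarrow x_j+(z-z_{ij})/n$ and $z_{ij}\leftarrow z$.

Initially $c_{ij}=\bar x_j$, $z_{ij}=T_i(\bar x)_j$, and $y=\bar x-\gamma\nabla f(\bar x)$. ∎

### 2.2 Main proof: random order

We show that a certain submatrix of $H$ is unlikely to lie near any fixed matrix, whereas the matrices computed by short programs have a small net.

We use Warren's bound [14] in the form of [4, Corollary 2.1]. A family of $\nu$ real polynomials of degree at most $D\ge1$ in $a\le\nu$ variables takes at most

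$$
(8eD\nu/a)^a \tag{6}
$$

sign vectors in $\{-,0,+\}^\nu$.

Three properties of $H$ follow directly from (3) and $0<q\le1$.

- **(H1)** We have $0\le H_{kl}\le1$, and $H_{kl}=0$ for $k\le l$.
- **(H2)** The entry $H_{kl}$ depends only on the pattern of equalities among $i_l,\dots,i_{k-1}$.
- **(H3)** If $l<k$ and $i_l\notin\{i_{l+1},\dots,i_{k-1}\}$, then $H_{kl}\ge1/n$.

Set $\sigma=2\lfloor\min\{s,\sqrt n\}/20\rfloor$, so that $\sigma\le s/10$ and $100\sigma^2\le n$. By enlarging $C$, we may assume that $\sigma$, and hence $n$, exceeds any given absolute constant.

Consider the first two epochs. Let $U$ be the set of indices that occur exactly once in each. For $i\in U$, denote its two times by $t_i<n\le r_i$. When $|U\cap I|\ge\sigma$, let $I'$ consist of the $\sigma$ smallest elements of $U\cap I$, and let $J=U\setminus I'$.

List the times of $I'$ as $l_1<\dots<l_\sigma$ in the first epoch and $k_1<\dots<k_\sigma$ in the second. All of them belong to $\mathcal T$. The submatrix we study is

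$$
A_{\beta\alpha}=H_{k_\beta l_\alpha},\qquad1\le\alpha,\beta\le\sigma.
$$

**Lemma 3.** *Define $G_k(r)=\frac1n\big(\mathbf 1_{k\le r}+q\sum_{t=n}^rH_{kt}\big)$. Then*

$$
A_{\beta\alpha}=F_{\beta\alpha}+q\sum_{i\in J}G_{k_\beta}(r_i)\,H_{t_il_\alpha}. \tag{7}
$$

*The numbers $F_{\beta\alpha}$ and $H_{t_il_\alpha}$ and the functions $G_{k_\beta}$ do not change when $J$ is permuted among its times in the second epoch.*

*Proof.* Apply a unit input at time $l_\alpha$. At time $n$, we have $z_i^n=qH_{t_il_\alpha}$ for $i\in J$. By linearity we may follow the entries of $z^n$ separately. Let $F_{\beta\alpha}$ be the contribution of the entries outside $J$. This part of the table vanishes on $J$, so relabeling $J$ in the second epoch does not affect it.

A unit in entry $i\in J$ adds $1/n$ to $x_j^t$ for $n\le t\le r_i$ and is then overwritten. Its effect on the newly written entries is that of the inputs $v^t=q/n$ at these times. Its total contribution at time $k$ is therefore $G_k(r_i)$. The remaining invariance claims follow from (H2). ∎

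Put $k_0=n-1$ and $l_{\sigma+1}=n$, and let $J_\beta=\{i\in J:k_{\beta-1}<r_i<k_\beta\}$. The *cell* $(\alpha,\beta)$ is

$$
\{i\in J_\beta:l_\alpha<t_i<l_{\alpha+1}\}.
$$

A cell is *active* if it is nonempty and at least $\sqrt n/8$ members of $J_\beta$ have $t_i<l_\alpha$. The pair of epochs is *typical* if $|U\cap I|\ge\sigma$ and at least $\sigma^2/60$ cells are active.

**Lemma 4.** *The pair of epochs is typical with probability $1-O(1/\sigma)$.*

*Proof.* Under reshuffling, $U$ contains every index. Under IID sampling,

$$
\Pr(i\in U)=(1-1/n)^{2n-2}\ge e^{-2}>1/8,
$$

and for $i\ne i'$,

$$
\Pr(i,i'\in U)=\big[(1-1/n)(1-2/n)^{n-2}\big]^2\le(1-1/n)^{-2}\Pr(i\in U)^2 .
$$

Hence $\operatorname{Var}|U|=O(n)$ and $\operatorname{Var}|U\cap I|=O(s)$. By Chebyshev's inequality, $|U|\ge n/8$ and $|U\cap I|\ge s/8$ with probability $1-O(1/s)$. In that case $|J|\ge n/10\ge10\sigma^2$.

Condition on such a $U$, on the times it occupies, and on the indices at all other times. The two orders in which $U$ appears are then independent and uniform. We generate them by drawing independent uniform points $(\xi_i,\zeta_i)\in[0,1]^2$ for $i\in U$. The first epoch is sorted by $\xi$ and the second by $\zeta$.

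Split $[0,1]$ into $\sigma$ equal intervals. We mark some of them on each axis.

- Mark $X\subset[1/2,1]$ if its left half contains some $\xi_i$ with $i\in I'$. This has probability at least $1-e^{-1/2}>1/3$.
- Mark $Y$ if its right half contains some $\zeta_i$ with $i\in I'$ and its left half contains none. This probability tends to $e^{-1/2}-e^{-1}>1/5$ as $\sigma\to\infty$.

Moving one point changes either count by at most two. By the bounded differences inequality, with probability $1-e^{-\Omega(\sigma)}$ there are at least $\sigma/6$ marked intervals $X$ and at least $\sigma/5$ marked intervals $Y$.

Condition on the points of $I'$. For each marked pair, form the rectangle

$$
(\text{right half of }X)\times(\text{left half of }Y),
$$

which has area $1/(4\sigma^2)$. A fixed collection of $10\sigma^2$ points of $J$ misses it with probability at most $e^{-5/2}$. By bounded differences again, at least half of the rectangles are occupied with probability $1-e^{-\Omega(\sigma^2)}$. This gives at least $\sigma^2/60$ occupied rectangles.

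Next, the number of points of $J$ in $[0,1/2]\times(\text{left half of }Y)$ is binomial with mean $|J|/(4\sigma)\ge\sqrt n/4$. By the Chernoff bound, all these numbers are at least $\sqrt n/8$, except with probability at most $\sigma e^{-\sqrt n/32}=O(1/\sigma)$.

Choose a point of $J$ in each occupied rectangle. It follows a member of $I'$ in the first epoch and precedes one in the second, so it lies in a cell $(\alpha,\beta)$. Points from different rectangles are separated by a member of $I'$ in at least one epoch, so their cells differ.

Each of these cells is active. Indeed, the left half of $Y$ contains no point of $I'$, so all its points belong to the same $J_\beta$. At least $\sqrt n/8$ of them have $\xi_i<1/2$, and these precede $l_\alpha$. ∎

**Lemma 5.** *For every fixed $B\in\mathbb R^{\sigma\times\sigma}$,*

$$
\Pr\Big(\text{typical and }\max_{\alpha,\beta}|A_{\beta\alpha}-B_{\beta\alpha}|\le2\varepsilon\Big)\le n^{-\sigma^2/240}.
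$$

*Proof.* Condition on $U$, on the first epoch, on the occurrences of all indices outside $J$ in the second epoch, and on $J_1,\dots,J_\sigma$. This determines the active cells. Each $J_\beta$ is assigned to its times uniformly, and independently of the others. By Lemma 3, only the $r_i$ remain random in (7).

Reveal the $r_i$ for $J_1$, then for $J_2$, and so on. Within each $J_\beta$, proceed in decreasing order of $t_i$.

By (H1), a term of (7) vanishes if $t_i<l_\alpha$, and it does not depend on $r_i$ if $r_i>k_\beta$. Let $(\alpha,\beta)$ be active, and let $i$ be its member with the smallest $t_i$. Then $r_i$ is the last revealed variable on which $A_{\beta\alpha}$ depends. Given the earlier variables, it is uniform over at least $\sqrt n/8$ remaining times.

Let $r<r'$ be two of these times. Then $r'<k_\beta$, and the index at time $r'$ is not repeated in the second epoch. By (H1) and (H3),

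$$
G_{k_\beta}(r')-G_{k_\beta}(r)\ge\frac qnH_{k_\beta r'}\ge\frac q{n^2}.
$$

Also $H_{t_il_\alpha}\ge1/n$ by (H3). Distinct choices of $r_i$ therefore give values of $A_{\beta\alpha}$ that differ by at least $q^2/n^3=5\varepsilon$. At most one of them is within $2\varepsilon$ of $B_{\beta\alpha}$.

Different active cells are settled at different moments. Multiplying the conditional probabilities gives the bound $(8/\sqrt n)^{\sigma^2/60}$. For $n\ge8^4$, this is at most $n^{-\sigma^2/240}$. ∎

**Lemma 6.** *Let $1\le W\le n$, $M=W\sigma^2$, and $1\le\tau\le M$. For each program with $W\sigma$ inputs, $W\sigma$ outputs, and at most $\tau$ steps, record the $W$ diagonal $\sigma\times\sigma$ blocks of its matrix as a vector in $\mathbb R^M$. There is a set $\mathcal B$ of at most $n^{20\tau+2W\sigma}$ vectors such that every record in $[-1,2]^M$ is entrywise within $\varepsilon$ of a member of $\mathcal B$.*

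*Proof.* Pad each program to exactly $\tau$ steps. It has $\tau+W\sigma+1\le3M\le n^2$ quantities. So there are at most $n^{2(2\tau+W\sigma)}$ ways to choose the operands and the outputs.

Fix one such choice. The recorded entries are polynomials $P_1,\dots,P_M$ of degree at most $\tau$ in the $2\tau$ coefficients. Consider the polynomials $P_a-g$ with $g\in\varepsilon\mathbb Z\cap[-1,2]$. Their number is between $2M$ and $4M/\varepsilon$. We have $M\le n^2/100$ and $1/\varepsilon\le5n^5$, so by (6) they take at most

$$
(16eM/\varepsilon)^{2\tau}\le n^{16\tau}
$$

sign vectors. Two records in $[-1,2]^M$ with the same sign vector are entrywise within $\varepsilon$. We keep one such record for each sign vector and each choice of operands and outputs. ∎

*Proof of Theorem 3.* Group the epochs into $\lfloor K/2\rfloor$ disjoint consecutive pairs. By (H2), the matrix $A$ of each pair depends only on the indices drawn in that pair, and the pairs are independent.

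Let $W=\lceil\lfloor K/2\rfloor/2\rceil\ge K/6$. By Lemma 4 and Markov's inequality, at least $W$ pairs are typical with probability $1-O(1/\sigma)$. Put $M=W\sigma^2$ and $\tau=\lfloor M/10^4\rfloor$.

Suppose that $W$ pairs are typical and that some $\varepsilon$-accurate scheme has at most $\tau$ steps. Keep the inputs $l_\alpha$ and outputs $k_\beta$ of these pairs, numbered in time order. Set the other inputs to zero. The record of the resulting program is within $\varepsilon$ of the $W$ matrices $A$, so it lies in $[-1,2]^M$ by (H1). These matrices are therefore within $2\varepsilon$ of a member of the set $\mathcal B$ from Lemma 6.

The set $\mathcal B$ is deterministic, and there are at most $4^W$ choices for the $W$ pairs. By Lemma 5, independence, and a union bound, the event just described has probability at most

$$
4^W\,n^{20\tau+2W\sigma}\,n^{-M/240}\le n^{M(1/500+3/\sigma-1/240)}\le n^{-M/1000}
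$$

once $\sigma\ge3000$. Hence, with probability $1-O(1/\sigma)$, every $\varepsilon$-accurate scheme has more than $M/10^4$ steps. Since $M\ge K\sigma^2/6$ and $\sigma\ge\min\{s,\sqrt n\}/20$, the theorem follows. ∎

## 3 Conclusion

A table of past iterates does not by itself rule out just-in-time updates. The obstruction appears when the table is overwritten in a different order from the one in which it was written. DIAG therefore runs in time nearly linear in the number of nonzeros, while randomized Finito can require dense work on very sparse data. This gives the cyclic order an advantage in arithmetic cost, separate from cache locality.

Theorem 3 is asymptotic, and we have not optimized its constants. It concerns reproducing Finito one coordinate at a time. It does not cover implementations that share input-dependent work between coordinates, for example through fast matrix multiplication. Bounding such implementations, and extending (2) to proximal terms, remain open.
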